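# Near-Optimal Label Complexity of Expected Error Reduction for Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper establishes label complexity guarantees for expected error reduction (EER), the one-step lookahead rule of Bayesian active learning. Although EER has been in use since 2001, its guarantees for classification have been limited to asymptotic consistency. We show that unmodified EER, with the log loss or the Brier loss, learns a homogeneous halfspace in $\mathbb R^d$ to error $\epsilon$ from
$$O\left(\frac{(d+\log^2(1/\epsilon))\log(1/\epsilon)}{(1-2\eta)^2}\right)$$
labels. The bound holds for every prior, every isotropic log-concave input distribution, and every known label-flip probability $\eta<1/2$. It matches the information-theoretic lower bound when $d\ge\log^2(1/\epsilon)$. For the uniform prior without noise, we obtain the optimal $O(d\log(1/\epsilon))$ for all $d$ and $\epsilon$. Both bounds persist when each query is chosen using polynomially many unlabeled samples.

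## 1 Introduction

Active learning (AL) aims to train an accurate classifier from few labels by choosing which inputs to label. In Bayesian AL, the learner maintains a posterior over classifiers and selects each query by maximizing an acquisition function (AF).

Many AFs measure uncertainty at the candidate input itself. Examples are query by committee (QBC) (Freund et al., 1997) and margin-based sampling (Balcan et al., 2007). Their theory is well developed. For halfspaces under the uniform distribution, they reduce the $\Omega(d/\epsilon)$ labels of passive learning (Long, 1995) to roughly $d\log(1/\epsilon)$.

Expected error reduction (EER) (Roy and McCallum, 2001) instead asks how much a label would improve predictions on all other inputs. It queries the input that minimizes the expected test loss one step later. Its log-loss form is also known as expected predictive information gain (EPIG) (Bickford Smith et al., 2023). To our knowledge, however, no label complexity bound is known for EER in classification. It has remained open whether EER enjoys the exponential savings of QBC, even for noiseless halfspaces. The difficulty is that a greedy rule can keep collecting small improvements while ignoring the main source of error.

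This paper answers the question affirmatively. Our contributions are as follows:

1. We introduce a radius for posteriors over halfspaces and show that some query always has a one-step gain comparable to this radius, up to a factor of about $d$ (Lemma 4.3). The posterior may be arbitrary, which matters because label noise destroys its convexity.
2. We show that the total gain of any query rule is controlled by the same radius with constant probability (Lemma 4.4).
3. We derive the label complexity of EER and of its Monte Carlo (MC) version (Theorem 4.5). It is optimal up to a constant factor when $d\ge\log^2(1/\epsilon)$, and for all $d$ in the classical noiseless setting of QBC.

### 1.1 Related Work

Lookahead criteria for prediction go back to MacKay (1992) and Cohn et al. (1996). For classification, Zhao et al. (2021) showed that EER with the zero-one loss can stall. Tan et al. (2021) proved consistency for strictly proper losses on finite problems, without a rate. Bect et al. (2019) proved consistency of lookahead rules for Gaussian processes by a supermartingale argument and left convergence rates open.

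Quantitative results concern Gaussian regression, where the posterior variance does not depend on the labels. Hübotter et al. (2024) and Gao et al. (2026) obtained rates under submodularity-type assumptions. Mussmann (2026) bounded the approximation ratio of the greedy rule in linear regression. Takeno (2026) avoided submodularity in Bayesian optimization by adding an exploration bonus to a lookahead rule and telescoping its gains. We also telescope gains, for one part of Lemma 4.4, and we treat MC error by the same Hoeffding and union bound argument. We add no bonus.

Guarantees are known for other greedy objectives, such as version-space mass (Dasgupta, 2004), edge cutting (Golovin et al., 2010), and the diameter weighted by squared mass (Tosh and Dasgupta, 2017). These objectives differ from the expected loss. Indeed, Golovin et al. (2010) showed that greedily optimizing the value of information can be far from optimal.

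Algorithms designed for halfspaces achieve optimal or nearly optimal label complexity, also under more general noise (Balcan and Long, 2013; Yan and Zhang, 2017; Zhang and Li, 2021). We borrow their device of localizing to a band around a hyperplane. Here the band appears only in the analysis.

## 2 Preliminary

**Bayesian active learning.** Let $d\ge2$, let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $h_w(x)=\mathbf 1\{\langle w,x\rangle\ge0\}$. The target $w$ is drawn from a known, arbitrary prior $\nu_0$ on $\mathbb S$. In round $t$, the learner queries $x_t$ and observes $y_t$, which is $h_w(x_t)$ flipped independently with known probability $\eta\in[0,1/2)$. We write $\kappa=1-2\eta$.

**Regularity assumption.** Test inputs follow a distribution $P$ with the following property.

**Assumption 2.1.** There is $a\in(0,1]$ such that the projection of $P$ onto any subspace of dimension at most three has a density $p$ satisfying
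$$a\,\mathbf 1\{|z|\le a\}\le p(z)\le a^{-1}e^{-a|z|}.$$

Every isotropic log-concave distribution satisfies this with an absolute constant $a$ (Lovász and Vempala, 2007; Klivans et al., 2009). The uniform distribution on the sphere is equivalent to the Gaussian case, since labels ignore the length of $x$. We impose Assumption 2.1 throughout. The positive constants $c,C$, and those hidden by $\lesssim,\gtrsim,\asymp$, depend only on $a$.

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(P)$. We let $\rho(w,u)\in[0,1]$ be the angle between $w$ and $u$ divided by $\pi$.

**Posterior.** Let $\mathcal F_t$ be generated by the first $t$ labeled examples and the learner's internal randomness, and let $\nu_t$ be the law of $w$ given $\mathcal F_t$. For a distribution $\nu$ on $\mathbb S$, define
$$m_\nu(x)=\mathbb E_\nu h_w(x),\qquad q_\nu(x)=\eta+\kappa m_\nu(x),\qquad k_\nu(x,x')=\mathrm{Cov}_\nu(h_w(x),h_w(x')).$$
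Thus $q_\nu(x)$ is the predictive probability of label $1$. We write $\nu^{x,y}$ for the update of $\nu$ by the example $(x,y)$. Given $\mathcal F_t$, the rest of a run is an instance of the same problem with prior $\nu_t$.

**Performance measure.** The learner outputs the Bayes classifier $\hat h_T=\mathbf 1\{m_{\nu_T}\ge1/2\}$. For a fresh $x\sim P$, its error is
$$\mathrm{Err}_T=\Pr(\hat h_T(x)\ne h_w(x))=\mathbb E[\mathrm{err}(\nu_T)],\qquad \mathrm{err}(\nu)=\mathbb E_x\min\{m_\nu(x),1-m_\nu(x)\}.$$
Since $\mathrm{err}$ is concave, $\mathrm{err}(\nu_t)$ is a supermartingale under every query rule.

## 3 EER and Monte Carlo EER

### 3.1 AF of EER

Let $\psi(q)=q(1-q)$ for the Brier loss, and let $\psi$ be the binary entropy for the log loss. The AF is the expected decrease of the posterior test loss:
$$G_\nu(x)=\mathbb E_{x'\sim P}\bigl[\psi(q_\nu(x'))-\mathbb E_y\,\psi(q_{\nu^{x,y}}(x'))\bigr],\tag{1}$$
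where $y\sim\mathrm{Bernoulli}(q_\nu(x))$. The bracket lies in $[0,1]$. We call $G_t=G_{\nu_{t-1}}(x_t)$ the gain of round $t$. By EER we mean any rule with $G_t\ge\frac12\sup_xG_{\nu_{t-1}}(x)$, which includes exact maximization with arbitrary tie-breaking.

Let $Y_x$ and $Y'_{x'}$ be noisy labels that are independent given $w\sim\nu$. Their covariance is $\kappa^2k_\nu(x,x')$, and
$$G_\nu(x)=\mathbb E_{x'}\frac{\mathrm{Cov}(Y_x,Y'_{x'})^2}{\mathrm{Var}(Y_x)}\quad\text{(Brier)},\qquad G_\nu(x)=\mathbb E_{x'}I(Y_x;Y'_{x'})\quad\text{(log)},\tag{2}$$
where $I$ is mutual information and $0/0=0$. By Pinsker's inequality, the log gain is at least the Brier gain. Hence, for both losses,
$$G_\nu(x)\ge4\kappa^4\|k_\nu(x,\cdot)\|^2.\tag{3}$$

### 3.2 AF of Monte Carlo EER

In practice, both the candidates and the test inputs are unlabeled samples. Algorithm 1 accesses $P$ only in this way and never synthesizes a query.

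**Algorithm 1 (MC-EER).** *Input:* prior $\nu_0$, noise level $\eta$, sample size $n$.

1. For $t=1,\dots,T$:
   - Draw $n$ candidates and $n$ test inputs independently from $P$.
   - Estimate Eq. (1) at each candidate by averaging over the test inputs.
   - Query the candidate $x_t$ with the largest estimate, and set $\nu_t=\nu_{t-1}^{x_t,y_t}$.
2. Return $\hat h_T$.

### 3.3 Failure Modes of Lookahead

Two examples delimit what can be proved. They are versions of phenomena observed by Zhao et al. (2021) and Golovin et al. (2010), respectively.

**Dependence on the loss.** Take the zero-one loss $\psi(q)=\min\{q,1-q\}$. Let the prior have two non-antipodal atoms, the lighter of mass less than $\eta$. No single label changes the Bayes classifier, so every gain is zero. The rule may then query a point where the atoms agree forever.

**Dependence on the class.** Consider, without noise, a domain with two equally likely parts and an even $k\ge4$. The first part is uniform on $\{0,1\}^k\setminus\{0\}$ and is labeled by a uniformly random parity. The second is uniform on $m=2^{k/2-1}$ points, of which one, chosen uniformly and independently, is positive.

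By pairwise independence, a first parity query gains less than $2^{-k}$. An unresolved point of the second part gains at least $1/(4m^2)=2^{-k}$. With either of our losses, exact maximization therefore has expected error at least $1/8$ after $m/2$ labels, although the VC dimension is only $k+1$. A polynomial guarantee must use the geometry of the class.

## 4 Analysis

We first bound the gains from below and from above, and then combine the two bounds.

### 4.1 Analysis of One-Step Gains

The natural potential, the posterior loss itself, does not contract under noise. Suppose that a small mass $\alpha$ lies far from an otherwise concentrated posterior. It contributes about $\alpha$ to the loss, but at a constant noise level one label gains only about $\alpha^2$. We therefore use a potential that discounts rare, distant hypotheses.

**Definition 4.1 (Radius).** Set $\theta=\eta$ and $\omega(z)=1$ for the Brier loss. Set $\theta=\eta^2$ and $\omega(z)=\log(e+z)$ for the log loss. Let
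$$\ell(z)=\mathbf 1\{z>1\}\min\bigl\{z\,\omega(z),\sqrt{z/\theta}\bigr\},$$
where the second entry is $\infty$ if $\eta=0$. The radius of $\nu$ is
$$s(\nu)=\inf\bigl\{s>0:\ \mathbb E_\nu\,\ell(\rho(w,u)/s)\le1\text{ for some }u\in\mathbb S\bigr\}\in[0,1].$$

Since $\ell$ is nondecreasing, such a $u$ exists for every $s>s(\nu)$. We call it a center for $s$.

**Lemma 4.2 (Properties of the radius).** We have $\mathrm{err}(\nu)\lesssim\sqrt{s(\nu)}$. Moreover, $\mathbb E\sqrt{s(\nu_t)}\le2\sqrt{s(\nu_0)}$ for every query rule and every $t$.

**Lemma 4.3 (Lower bound on the gain).** If $s(\nu)>0$, there is a set $B$ with $P(B)\gtrsim s(\nu)$ and
$$\mathbb E_{x\sim P}[G_\nu(x)\mid x\in B]\gtrsim\frac{\kappa^4s(\nu)}{d+\log^2(e/s(\nu))}.$$
If $\nu$ is uniform on the intersection of $\mathbb S$ with a full-dimensional convex cone, the denominator can be replaced by $d$.

**Lemma 4.4 (Upper bound on the total gain).** There is a constant $K$, depending only on $a$, such that for every prior, every query rule, and every $s>s(\nu_0)$,
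$$\Pr\Bigl(\sum_{t\ge1}G_t>K\kappa^2s\Bigr)\le\frac1{32}.$$

Appendix B proves these lemmas. Lemma 4.4 has to be stated in probability: in the example above, the total gain is typically of order $\alpha^2$, while its mean can be of order $\alpha$.

### 4.2 Label Complexity Analysis

**Theorem 4.5 (Label complexity of EER).** Let $\epsilon\in(0,1/2]$ and $d_\epsilon=d+\log^2(1/\epsilon)$. For every prior and every $\eta\in[0,1/2)$, EER with the log loss or the Brier loss satisfies $\mathrm{Err}_T\le\epsilon$ whenever
$$T\ge C\,\kappa^{-2}d_\epsilon\log(1/\epsilon).$$
The same holds for Algorithm 1 if $n\ge Cd_\epsilon^2\kappa^{-8}\epsilon^{-4}\log(d_\epsilon/(\kappa\epsilon))$. If the prior is uniform and $\eta=0$, both statements hold with $d_\epsilon=d$.

The full proof is in Appendix C.

**Proof sketch.** Start from a posterior of radius $s$. As long as the radius stays above a small fraction of $s$, Lemma 4.3 forces EER to gain about $\kappa^4s/d_\epsilon$ per round. By Lemma 4.4, this is unlikely to continue for more than $O(d_\epsilon/\kappa^2)$ rounds. Lemma 4.2 controls the growth of the radius on the exceptional event. It follows that the fourth root of the radius halves in expectation over each such block of rounds, until the target accuracy is reached.

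**Tightness.** The following lower bound is standard (cf. Kulkarni et al., 1993; Raginsky and Rakhlin, 2011). We prove this average-case form in Appendix C.

**Proposition 4.6.** Let $P=\mathcal N(0,I)$, let the prior be uniform, and let $\epsilon\le10^{-3}$. Every query rule with $\mathrm{Err}_T\le\epsilon$ has $T\gtrsim\kappa^{-2}d\log(1/\epsilon)$.

In this setting, if $\eta=0$ or $d\ge\log^2(1/\epsilon)$, planning over the whole budget therefore saves at most a constant factor over looking one step ahead.

**Comparison with existing bounds.** Theorem 4.5 gives an explicit rate where earlier analyses of EER in classification gave only consistency. Its leading term matches those of QBC and of the specialized algorithms in Section 1.1. Applying it with $\epsilon\delta$ and using Markov's inequality gives error $\epsilon$ with probability $1-\delta$. If the prior and $P$ are rotation invariant, Algorithm 1 with ties broken by index is equivariant, so its guarantee holds for every fixed target $w$.

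## 5 Conclusion

We showed that EER with the log loss or the Brier loss achieves exponential label savings for halfspaces, for every prior and under random label noise. The analysis needs neither submodularity nor a modification of the rule.

**Limitations and future work.** We do not know whether the additive $\kappa^{-2}\log^3(1/\epsilon)$ term is necessary in general. We assume a well-specified model and exact posterior probabilities, and we make no claim about running time. Input-dependent noise and the zero-one loss in the noiseless case remain open.

## A Auxiliary Results

The first result is the weak-type inequality of Burkholder (1973). His proof applies in a Hilbert space, as we verify.

**Lemma A.1.** Let $(g_t)$ be a bounded martingale in a Hilbert space, with $g_0$ deterministic and $\mathbb E\|g_t\|\le\beta$ for all $t$. Then, for all $\lambda>0$,
$$\Pr\Bigl(\sum_{t\ge1}\|g_t-g_{t-1}\|^2>\lambda^2\Bigr)\le\frac{3\beta}{\lambda}.$$

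*Proof.* We may assume $\|g_0\|\le\lambda$. Let $S_n$ be the sum of the first $n$ terms, and let $\tau$ be the first time that $\|g_t\|>\lambda$. Expanding the squares gives
$$S_{n-1}+\|g_0\|^2+\|g_{n-1}\|^2=2\langle g_{n-1},g_n\rangle-2\sum_{t=1}^n\langle g_{t-1},g_t-g_{t-1}\rangle.$$
At $n=\min\{\tau,m\}$, the last sum has mean zero, so $\mathbb ES_{n-1}\le2\lambda\,\mathbb E\|g_n\|\le2\lambda\beta$. Letting $m\to\infty$ and applying Markov's inequality gives $\Pr(S_\infty>\lambda^2,\tau=\infty)\le2\beta/\lambda$. Doob's inequality gives $\Pr(\tau<\infty)\le\beta/\lambda$. ∎

**Lemma A.2.** Let $\mathrm{kl}$ be the binary relative entropy and $\chi(\Delta,p)=|\Delta|\log(1+|\Delta|/p)$. If $q\in(0,1)$, $q+\Delta\in[0,1]$, and $p=\min\{q,1-q\}$, then
$$\tfrac12\chi(\Delta,p)\le\mathrm{kl}(q+\Delta,q)\le4\chi(\Delta,p).$$
Moreover, $\chi(\Delta+\Delta',p)\le4\chi(\Delta,p)+4\chi(\Delta',p)$ for all real $\Delta,\Delta'$.

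*Proof.* With $\varphi(t)=(1+t)\log(1+t)-t$, the divergence equals $q\varphi(\Delta/q)+(1-q)\varphi(-\Delta/(1-q))$. For $t\ge0$, we have $\frac12\chi(t,1)\le\varphi(t)\le\chi(t,1)$. For $t\in[-1,0]$, both $\varphi(t)$ and $\chi(t,1)$ lie in $[t^2/2,t^2]$. This proves the first claim. The second follows from monotonicity in $|\Delta|$ and $\chi(2\Delta,p)\le4\chi(\Delta,p)$. ∎

**Lemma A.3 (Guédon, 1999; Bobkov, 1999).**

1. If $W$ is log-concave and $N$ is a seminorm, then $\Pr(N(W)>tb)\le\Pr(N(W)>b)^{(t+1)/2}$ for $b>0$ and $t\ge1$.
2. A log-concave density $p$ on $\mathbb R$ with variance at most one and distribution function $F$ satisfies $p\ge c\min\{F,1-F\}$, where $c>0$ is absolute.

## B Proof for Section 4.1

### B.1 Geometric Lemmas

For $u\in\mathbb S$ and $r\in(0,1]$, define the band $B(u,r)=\{x:|\langle u,x\rangle|\le10r\}$.

**Lemma B.1.** Let $B=B(u,r)$, and let $\Pi$ be the orthogonal projection of $L^2(P)$ onto $\{\mathbf 1_B\langle v,\cdot\rangle:v\in\mathbb R^d\}$.

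1. For $s>0$ and $\rho=\rho(w,u)$,
$$\mathbb E_x\bigl[|h_w-h_u|\log(e+|\langle u,x\rangle|/s)\bigr]\lesssim\rho\log(e+\rho/s).$$
In particular, $\|h_w-h_u\|^2\lesssim\rho$.
2. $P(B)\asymp r$, and $\|\mathbf 1_B\langle v,\cdot\rangle\|^2\lesssim r|v|^2$ for all $v$.
3. If $\rho(w',u)\le2r$ and $\rho(w,w')\ge r$, then
$$\|\mathbf 1_B(h_w-h_{w'})\|^2\ge\|\Pi(h_w-h_{w'})\|^2\gtrsim r.$$

*Proof.* (1) Let $z$ be the projection of $x$ onto a plane containing $w$ and $u$. The disagreement region consists of two wedges of angle $\pi\rho$. On it, $|\langle u,x\rangle|\le|\langle u-w,x\rangle|\le\pi\rho|z|$. Integrate the density bound in polar coordinates, using
$$\log(e+\pi\rho|z|/s)\le\log(e+\rho/s)+\log(1+\pi|z|).$$
The last claim follows by letting $s\to\infty$.

(2) Project onto a plane containing $u$ and $v$. The integral of $(1+|z|^2)e^{-a|z|}$ over a strip of width $20r$ is $O(r)$, which gives both upper bounds. The lower bound on $P(B)$ follows from the density of $\langle u,x\rangle$.

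(3) The first inequality holds because functions in the range of $\Pi$ vanish outside $B$. For the second, write $w'=e_1$ and $w=e_1\cos\phi+e_2\sin\phi$, with $e_1,e_2$ orthonormal and $\phi\in[\pi r,\pi]$. Take a subspace of dimension $\min\{d,3\}$ containing $e_1,e_2,u$. In it, consider the points $z$ with planar component
$$t(-e_1\sin\beta+e_2\cos\beta),\qquad t\in[a/4,a/2],\quad\beta\in[r/2,r],$$
and with third coordinate, if any, in $[-a/2,a/2]$.

These points have $|z|\le a$, so the projection of $x$ falls among them with probability $\gtrsim r$. They satisfy $\langle w,z\rangle=t\sin(\phi-\beta)>0$ and $cr\le-\langle w',z\rangle\le r$. They also lie in the band, since $|\langle u,z\rangle|\le r+|u-w'|\le r+2\pi r$.

Let $\zeta=-\mathbf 1_B\langle w',\cdot\rangle/r$, which is in the range of $\Pi$. The product $(h_w-h_{w'})\zeta$ is nonnegative everywhere and at least $c$ on the event above. Hence $\mathbb E_x[(h_w-h_{w'})\zeta]\gtrsim r$. Writing $w'=u+(w'-u)$ and using part 2 gives $\|\zeta\|^2\lesssim r$. The Cauchy–Schwarz inequality completes the proof. ∎

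**Lemma B.2.** Let $\nu$ be uniform on the intersection of $\mathbb S$ with a full-dimensional convex cone. If $\nu(\rho(w,u)\le r)\ge1/2$, then $\nu(\rho(w,u)>zr)\lesssim z^{-2}$ for all $z\ge1$.

*Proof.* We may assume $zr<1$. The claim is then trivial unless $r$ is below a small absolute constant, which we also assume.

Let $W$ be $\mathcal N(0,I/d)$ conditioned on the cone. It is log-concave, and $W=Rw$ with $w\sim\nu$ and an independent $dR^2\sim\chi_d^2$. Put $\rho=\rho(w,u)$ and $\Theta=\pi\rho$. The seminorm $R\sin\Theta$ of $W$ is at most $2\pi r$ with probability at least $\frac12\Pr(R\le2)\ge\frac38$. Lemma A.3(1) and $\mathbb ER^4\ge1$ give $\mathbb E\sin^4\Theta\lesssim r^4$. Thus $\nu(zr<\rho\le1/2)\lesssim z^{-4}$.

Let $F$ be the distribution function of $\langle W,u\rangle=R\cos\Theta$, whose variance is at most one. The Chernoff bound gives $\Pr(R^2\le t)\le et$ for $d\ge2$. Therefore,
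$$F(r^2)-F(0)\le\Pr(|\cos\Theta|\le1/2)+\Pr(R\le2r^2)\lesssim r^4.$$
Since $F(0)\le1/2$ and $r$ is small, $\min\{F,1-F\}\ge F(0)/2$ on $[0,r^2]$. Lemma A.3(2) now yields $r^2F(0)\lesssim r^4$. Hence $\nu(\rho>1/2)\le F(0)\lesssim r^2\le z^{-2}$. ∎

### B.2 Proof of Lemma 4.2

Let $u$ be a center for $s>s(\nu)$. Lemma B.1(1), $\rho\le1$, and $\sqrt z\le1+\ell(z)$ give
$$\mathrm{err}(\nu)\le\mathbb E_\nu\|h_w-h_u\|^2\lesssim\mathbb E_\nu\sqrt{\rho(w,u)}\le2\sqrt s.$$

Next take $\nu=\nu_0$. Then $M_t=\mathbb E_{\nu_t}\ell(\rho(w,u)/s)$ is a nonnegative martingale with $M_0\le1$. Since $\ell(z)/\sqrt z$ is nondecreasing, $\ell(z/b^2)\le\ell(z)/b$ for $b\ge1$. Taking $b=1+M_t$ shows that $\sqrt{s(\nu_t)}\le(1+M_t)\sqrt s$. Both claims follow by letting $s\downarrow s(\nu)$. ∎

### B.3 Proof of Lemma 4.3

Let $s=s(\nu)/2$ and $J=\lceil\log_2(1/s)\rceil$. Let $r_*$ be the infimum of the radii of closed $\rho$-balls with mass at least $1/2$. We compare $r_*$ with $c_0s$, where the constant $c_0$ is fixed in Case 2.

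**Case 1: $r_*\ge c_0s$.** Put $r=2r_*/3$. Some ball of radius $2r$, centered at $u$ say, has mass at least $1/2$. Every ball of radius $r$ has mass below $1/2$. Independent $w,w'\sim\nu$ therefore satisfy the hypotheses of Lemma B.1(3) with probability at least $1/4$.

Let $B=B(u,r)$, and let $\Sigma$ be the operator on $L^2(P)$ with kernel $k_\nu$. Then
$$\mathrm{tr}(\Pi\Sigma\Pi)=\tfrac12\mathbb E\|\Pi(h_w-h_{w'})\|^2\gtrsim r.$$
Since $\Pi=\Pi\mathbf 1_B$ has rank at most $d$, the Hilbert–Schmidt norms satisfy
$$\mathbb E_x\bigl[\mathbf 1_B(x)\|k_\nu(x,\cdot)\|^2\bigr]=\|\mathbf 1_B\Sigma\|_{\rm HS}^2\ge\|\Pi\Sigma\Pi\|_{\rm HS}^2\ge\frac{\mathrm{tr}(\Pi\Sigma\Pi)^2}{d}\gtrsim\frac{r^2}{d}.$$
Eq. (3) and $P(B)\asymp r\gtrsim s$ give $\mathbb E[G_\nu\mid B]\gtrsim\kappa^4s/d$.

**Case 2: $r_*<c_0s$.** Choose $u$ such that $\rho=\rho(w,u)$ is at most $c_0s$ with probability at least $1/2$.

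*Choice of a scale.* Let $\alpha_i=\nu(\rho>2^is)$. Let $\omega_i=1$ for the Brier loss and $\omega_i=i+1$ for the log loss, and put $\ell_i=\min\{2^i\omega_i,\sqrt{2^i/\theta}\}$. Since $s<s(\nu)$,
$$1<\mathbb E_\nu\,\ell(\rho/s)\le\sum_{i=0}^{J-1}\alpha_i\,\ell(2^{i+1})\le4\sum_{i=0}^{J-1}\alpha_i\ell_i.\tag{4}$$
Let $j<J$ maximize $\alpha_i\ell_i$, and set $\Lambda=\alpha_j\ell_j\ge1/(4J)$. Then
$$A:=2^j\alpha_j=\Lambda\max\bigl\{1/\omega_j,\sqrt{2^j\theta}\bigr\},\qquad 2^i\alpha_i\le\omega_jA\quad(i\le j).\tag{5}$$

Take $r=2^js<1$ and $B=B(u,r)$, and define $Z(w)=P(h_w\ne h_u\mid B)$. By Lemma B.1, there are constants $c_1,C_1$ such that $Z\le C_1\min\{\rho/r,1\}$ always and $Z\ge c_1$ when $\rho\ge r$. We require $c_0\le c_1/(2C_1)$. Then $Z\le c_1/2$ with probability at least $1/2$, while $Z\ge c_1$ with probability at least $\alpha_j$. Also, $\mathbb E_\nu\min\{\rho,r\}\le s(1+\sum_{i<j}2^i\alpha_i)$. Consequently,
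$$\mathrm{Var}_\nu Z\gtrsim\alpha_j,\qquad\mathbb E_\nu Z\lesssim2^{-j}(1+j\omega_jA).\tag{6}$$

Recode every label so that $1$ means disagreement with $h_u$. This does not change Eq. (2). Let $x,x'$ be independent draws from $P(\cdot\mid B)$. Averaged over $x$ and $x'$, the mean of $Y_x$ and the covariance of $Y_x$ and $Y'_{x'}$ are, respectively,
$$\bar q=\eta+\kappa\,\mathbb E_\nu Z,\qquad v=\kappa^2\,\mathrm{Var}_\nu Z\gtrsim\kappa^2\alpha_j.$$

*Brier loss.* We use $\mathrm{Var}(Y_x)\le\mathbb EY_x$ and the joint convexity of $(b,q)\mapsto b^2/q$. They give $\mathbb E[G_\nu\mid B]\ge P(B)v^2/\bar q$. By Eqs. (5) and (6),
$$\frac{\kappa^4s}{\mathbb E[G_\nu\mid B]}\lesssim\frac{2^j\bar q}{A^2}\lesssim\frac{2^j\theta+1+jA}{A^2}\le\frac2{\Lambda^2}+\frac j\Lambda\lesssim J^2.$$

*Log loss.* The function $\Upsilon(p,q)=p\log(p/q)-p+q$ is nonnegative and jointly convex. It satisfies $\Upsilon(q+v,q)\ge v^2/(2(q+v))$ for $v\ge0$. Mutual information is the sum, over the four label pairs, of $\Upsilon$ evaluated at the joint and product probabilities. Keeping only the pair $(1,1)$ and applying Jensen's inequality gives
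$$\mathbb E[G_\nu\mid B]\ge P(B)\,\Upsilon(\bar q^2+v,\bar q^2)\gtrsim\frac{r\kappa^4\alpha_j^2}{\bar q^2+\alpha_j}.$$
By Eqs. (5) and (6) and $\omega_j=j+1\le J$,
$$\frac{\kappa^4s}{\mathbb E[G_\nu\mid B]}\lesssim\frac{2^j\theta+2^{-j}(1+j\omega_jA)^2+A}{A^2}\lesssim\frac{1+2^{-j}\omega_j^2}{\Lambda^2}+2^{-j}\omega_j^4+\frac{\omega_j}{\Lambda}\lesssim J^2.$$
Since $P(B)\gtrsim s$, this proves the first claim.

Finally, suppose that $\nu$ is uniform on a convex cone. In Case 2, Lemma B.2 gives $\alpha_i\le Cc_0^24^{-i}$ with $C$ absolute. The right side of Eq. (4) is then at most $4Cc_0^2\sum_i(i+1)2^{-i}$. We fix $c_0$ small enough that this is below one, so only Case 1 can occur. ∎

### B.4 Proof of Lemma 4.4

Let $u$ be a center for $s$, and write $z=\rho(w,u)/s$. Define the set of far hypotheses
$$F=\bigl\{w:\ z>1,\ z\,\omega(z)>\sqrt{z/\theta}\bigr\},$$
which is empty if $\eta=0$. Split the posterior disagreement with $h_u$ into two function-valued martingales:
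$$f_t=\mathbb E_{\nu_t}[\mathbf 1_{F^c}|h_w-h_u|],\qquad g_t=\mathbb E_{\nu_t}[\mathbf 1_F|h_w-h_u|].$$
The predictive probability of disagreeing with $h_u$ is $p_t=\eta+\kappa(f_t+g_t)$. Let $D(p',p)$ be $(p'-p)^2$ for the Brier loss and $\mathrm{kl}(p',p)$ for the log loss. This is the Bregman divergence of $-\psi$. Since $\psi$ is symmetric and $p_t$ is a martingale,
$$G_t=\mathbb E[\mathbb E_xD(p_t,p_{t-1})\mid\mathcal F_{t-1}].$$

**Step 1: the near part.** Let $N_t=\mathbb E[\mathbb E_xD(f_t,f_{t-1})\mid\mathcal F_{t-1}]$. This is the conditional expected decrease of $\mathbb E_x\psi(f_t)$, so telescoping gives $\mathbb E\sum_tN_t\le\mathbb E_x\psi(f_0)$.

For the Brier loss, $\psi(f_0)\le f_0$. For the log loss, we bound entropy by cross-entropy against $b(x)=(e+|\langle u,x\rangle|/s)^{-2}$, obtaining
$$\psi(f_0)\le f_0\log(1/b)+2b,\qquad\mathbb E_xb\lesssim s.$$
On $F^c$ we have $z\,\omega(z)\le2+\ell(z)$. Lemma B.1(1) therefore gives, for both losses,
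$$\mathbb E_x\psi(f_0)\lesssim s\bigl(1+\mathbb E_{\nu_0}[\mathbf 1_{F^c}z\,\omega(z)]\bigr)\le4s.$$
By Markov's inequality, $\sum_tN_t\lesssim s$ with probability at least $0.99$. If $\eta=0$, then $G_t=N_t$ and the proof is complete. Assume $\eta>0$ from now on.

**Step 2: the far part.** On $F$ we have $\sqrt z=\sqrt\theta\,\ell(z)$. Hence
$$\mathbb E\|g_t\|\le\mathbb E_{\nu_0}[\mathbf 1_F\|h_w-h_u\|]\lesssim\sqrt{s\theta}.$$
Write $\Delta_t=g_t-g_{t-1}$. By Lemma A.1, $\sum_t\|\Delta_t\|^2\lesssim s\theta$ with probability at least $0.99$.

Given $\mathcal F_{t-1}$, the increment $\Delta_t$ is a mean-zero function of the binary label $y_t$. If the realized label had probability $q\le1-\eta$, the other possible increment is $-\Delta_tq/(1-q)$. Thus
$$\mathbb E[\|\Delta_t\|^2\mid\mathcal F_{t-1}]=\frac q{1-q}\|\Delta_t\|^2\le\frac{\|\Delta_t\|^2}\eta.\tag{7}$$

**Step 3: combining the parts.** We claim that, with probability at least $0.99$,
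$$G_t\lesssim\kappa^2\bigl(N_t+\|\Delta_t\|^2/\theta\bigr)\quad\text{for all }t.\tag{8}$$

For the Brier loss, this follows from Eq. (7) and $(b+b')^2\le2b^2+2b'^2$. For the log loss with $\eta\ge10^{-5}$, the same argument applies, because $D(p_t,p_{t-1})\lesssim(p_t-p_{t-1})^2$ and $(f_t-f_{t-1})^2\le D(f_t,f_{t-1})$.

It remains to treat the log loss with $\eta<10^{-5}$, where $\kappa\ge1/2$. On $F$, we have $\eta^{-2}<z\,\omega(z)^2\le2z^2$, so $\ell(z)=\sqrt z/\eta\ge\eta^{-3/2}/2$. Hence $\nu_0(F)\le2\eta^{3/2}$. By Doob's inequality, $\nu_t(F)\le\eta$ for all $t$, except with probability $2\sqrt\eta<0.01$.

Suppose that $\nu_{t-1}(F)\le\eta$, so that $g_{t-1}\le\eta$ pointwise. Since $1-p_{t-1}=\eta+\kappa(1-f_{t-1}-g_{t-1})$,
$$\min\{p_{t-1},1-p_{t-1}\}\ge\max\bigl\{\eta,\ \kappa\min\{f_{t-1},1-f_{t-1}\}\bigr\}.$$
For either value of $y_t$, Lemma A.2 then gives, pointwise in $x$,
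$$D(p_t,p_{t-1})\lesssim\chi\bigl(f_t-f_{t-1},\min\{f_{t-1},1-f_{t-1}\}\bigr)+\chi(\Delta_t,\eta)\lesssim D(f_t,f_{t-1})+\frac{\Delta_t^2}{\eta}.$$
Here the terms in $f$ vanish where $f_{t-1}\in\{0,1\}$, since then $f_t=f_{t-1}$. Averaging and using Eq. (7) with $\theta=\eta^2$ proves Eq. (8).

The conclusions of the three steps hold together with probability at least $0.97>31/32$. Summing Eq. (8) over $t$ proves the lemma. ∎

## C Proof for Section 4.2

### C.1 Proof of Theorem 4.5

Write $s_t=s(\nu_t)$. By Lemma 4.2, we can choose $\epsilon_0=c\epsilon^2\le1$ so that $s(\nu)\le\epsilon_0$ implies $\mathrm{err}(\nu)\le\epsilon/4$. By Lemma 4.3, there is a constant $c_2\le1$ such that every posterior with $s(\nu)>\epsilon_0$ has a set $B$ satisfying
$$P(B)\gtrsim\epsilon_0,\qquad\mathbb E[G_\nu\mid B]\ge4\gamma(\nu),\qquad\text{where }\gamma(\nu)=c_2\kappa^4s(\nu)/d_\epsilon.\tag{9}$$
For the uniform prior with $\eta=0$, every posterior is almost surely uniform on a full-dimensional convex cone, so Eq. (9) holds with $d_\epsilon=d$.

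Call a rule *adequate* if $G_t\ge\gamma(\nu_{t-1})$ whenever $s_{t-1}>\epsilon_0$. By Eq. (9), EER is adequate.

**Contraction for adequate rules.** Let $\sigma$ be the first time that $s_t\le\epsilon_0$, and put $X_t=s_t^{1/4}\mathbf 1\{\sigma>t\}$. Let $N$ be the smallest integer exceeding $2^{10}Kd_\epsilon/(c_2\kappa^2)$. We show that $\mathbb EX_N\le X_0/2$. This is trivial if $\sigma=0$, so assume otherwise and fix $s>s_0$.

Let $\tau$ be the first time that $s_t\le2^{-10}s$, and let $\mathcal E$ be the event in Lemma 4.4. If $\sigma>N$ and $\tau\ge N$, adequacy gives
$$\sum_{t=1}^NG_t\ge Nc_2\kappa^42^{-10}s/d_\epsilon>K\kappa^2s,$$
so $\mathcal E$ occurs. Therefore,
$$X_N\le s_N^{1/4}\mathbf 1\{\tau<N\}+s_N^{1/4}\mathbf 1_{\mathcal E}.$$
For the first term, apply Lemma 4.2 and Jensen's inequality conditionally on $\mathcal F_t$, on each event $\{\tau=t\}$. Its mean is at most $\sqrt2\,(2^{-10}s)^{1/4}=s^{1/4}/4$. By the Cauchy–Schwarz inequality, the mean of the second term is at most
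$$\bigl(\mathbb E\sqrt{s_N}\cdot\Pr(\mathcal E)\bigr)^{1/2}\le(2\sqrt s/32)^{1/2}=s^{1/4}/4.$$
Letting $s\downarrow s_0$ proves the claim.

Applying the claim conditionally to successive blocks gives $\mathbb EX_{kN}\le2^{-k}$. For $T\ge kN$, optional stopping and $\mathrm{err}(\nu)\lesssim s(\nu)^{1/4}$ yield
$$\mathrm{Err}_T\le\mathbb E\,\mathrm{err}(\nu_{\min\{\sigma,kN\}})\le\epsilon/4+C2^{-k}.$$
Thus every adequate rule has error at most $\epsilon/2$ from some round $T_0\lesssim\kappa^{-2}d_\epsilon\log(1/\epsilon)$ onward.

**Monte Carlo error.** Let $\gamma_0=c_2\kappa^4\epsilon_0/d_\epsilon$, and consider a round of Algorithm 1 whose posterior $\nu$ has $s(\nu)>\epsilon_0$. The samples of this round are independent of $\nu$. Since $G_\nu\le1$, Eq. (9) gives
$$P(G_\nu\ge2\gamma(\nu))\ge2\gamma(\nu)P(B)\gtrsim\gamma_0^2.$$
Some candidate therefore has gain at least $2\gamma(\nu)$, except with probability $e^{-cn\gamma_0^2}$. By Hoeffding's inequality and a union bound, all $n$ estimates are accurate to within $\gamma_0/2$, except with probability $2ne^{-n\gamma_0^2/2}$. Outside these two events, the selected query has gain at least $\gamma(\nu)$.

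Define a second rule that follows Algorithm 1 but replaces any query violating adequacy with an EER query. This rule is adequate. We have $T_0\lesssim1/\gamma_0$, and the assumed sample size ensures $n\ge C\gamma_0^{-2}\log(e/\gamma_0)$. A union bound shows that the two rules agree for $T_0$ rounds with probability at least $1-\epsilon/2$. Hence Algorithm 1 has $\mathrm{Err}_T\le\mathrm{Err}_{T_0}\le\epsilon$ for all $T\ge T_0$. ∎

### C.2 Proof of Proposition 4.6

For Gaussian inputs, $\|h_w-h_u\|^2=\rho(w,u)$. Let $h_{\hat w}$ be a halfspace closest to $\hat h_T$. By Markov's inequality and the triangle inequality, $\rho(\hat w,w)\le4\epsilon$ with probability at least $1/2$. A fixed $\rho$-ball of radius $4\epsilon$ has uniform measure at most $(4\pi\epsilon)^{d-1}$. Fano's inequality thus gives
$$I(w;\hat w)\ge\frac{d-1}2\log\frac1{4\pi\epsilon}-\log2\gtrsim d\log(1/\epsilon).$$
Each label passes through a binary symmetric channel of capacity $\mathrm{kl}(\eta,1/2)\le\kappa^2$. By the chain rule, $I(w;\hat w)\le T\kappa^2$. ∎
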